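# Betting Everything Is Optimal for the Sequential Kernelized Stein Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential kernelized Stein discrepancy test of Martinez-Taboada and Ramdas stakes a fraction of its wealth on a kernel payoff, and learns that fraction from the data. We show that the log-optimal fraction is always one. This holds for every positive semidefinite kernel, every pointwise bound used to normalize it, and every alternative satisfying two first moment conditions. We obtain the exact optimal growth rate for this payoff under simple and compact composite nulls, and attain it without estimating any fraction. The rate can exceed that of the original strategies by an arbitrarily large factor. When the bound has any slack, betting everything also outgrows the universal portfolio by a factor of order $\sqrt T$ after $T$ rounds. Finally, we prove a wealth lower bound for every individual sequence, which extends Krichevsky–Trofimov betting in Hilbert spaces to unbounded vectors.

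## 1 INTRODUCTION

Energy-based models and Bayesian posteriors are usually specified up to a normalizing constant, and the observations used to check them can be expensive. Given such a model $P$ and data $X_1,X_2,\ldots\sim Q$, one would like to test $H_0:Q=P$ and stop as soon as the evidence suffices. Martinez-Taboada and Ramdas (2025) achieved this by betting. Their test builds a payoff from the Stein kernel, rescales it with pointwise bounds so that it never falls below $-1$, and stakes a fraction $\lambda_t\in[0,1]$ of the current wealth on it.

This fraction governs the power. In most betting tests its best value depends on the unknown alternative, and staking everything invites ruin. Martinez-Taboada and Ramdas therefore estimate it. Their simulations favor the more aggressive of their two estimators, which raises a question: how does the optimal fraction for their payoff depend on the kernel, the null and the alternative?

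In this work, we show that it depends on none of them. Positive semidefiniteness and their particular normalization force it to equal one. Our contributions are the following.

- **Optimal stake.** The population payoff $g^*$ satisfies $\mathbb E_Q[1/(1+g^*)]\le1$. This identifies the best growth rate and stopping time over all betting strategies.
- **Individual sequences.** With a constant added to the normalizer, the wealth obeys an explicit lower bound on every data sequence. This yields exact growth rates for dependent data and for infinite composite nulls.
- **Tighter bounds.** A smaller normalizer always increases the optimal rate. We replace the original bounds, which are quadratic in the score, with linear ones. For Gaussian mean shifts in $\mathbb R^d$, the rate improves by a factor asymptotic to $\sqrt d$.

Optimality always refers to the choice of $\lambda_t\in[0,1]$ for this payoff. We do not claim optimality among all sequential tests.

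Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the main results, Section 5 derives the new bounds and works through examples, and Section 6 concludes. The theorems are proved in the appendix.

## 2 RELATED WORK

Kernelized Stein discrepancies were introduced by Liu et al. (2016), Chwialkowski et al. (2016) and Gorham and Mackey (2017). Kernel betting tests were developed for two samples by Shekhar and Ramdas (2023), for independence by Podkopaev et al. (2023), and for goodness of fit with bounded scores by Zhou and Liu (2024). Richer payoffs can approach information-theoretic growth rates (Dombowsky et al., 2026; Ramdas, 2026). We keep the closed-form payoff of Martinez-Taboada and Ramdas (2025), which need not be close to the likelihood ratio.

The log-optimal fraction goes back to Kelly (1956) and Breiman (1961). It is usually learned by the online Newton step, by the aGRAPA and LBOW rules (Waudby-Smith and Ramdas, 2024), or from leave-one-out payoffs (Xu et al., 2026). Waudby-Smith et al. (2025) proved that the universal portfolio (Cover and Ordentlich, 1996) attains the best growth rate for i.i.d. payoffs. These methods adapt to an unknown optimum, whereas we determine it. Our supermartingale comparison of two strategies is classical (Algoet and Cover, 1988; see also Larsson et al., 2025).

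Two earlier results are closest to ours. For a constant bound on a finite space, the main inequality of Theorem 1 follows from the maximum diversity theorem of Leinster and Meckes (2016, Theorem 6.1), by comparing the diversities of orders zero and two. That theorem requires a symmetric matrix, and pointwise bounds destroy the symmetry. For a kernel bounded by one, our wealth process includes the Krichevsky–Trofimov bettor of Orabona and Pál (2016), whose analysis requires vectors in the unit ball. Our analysis instead extends the counting argument behind Landau's (1953) inequalities for tournament scores.

## 3 BACKGROUND

### 3.1 The Kernelized Stein Discrepancy

Let $\xi$ be a measurable map from $\mathcal X$ to a separable Hilbert space, and let $h(x,y)=\langle\xi(x),\xi(y)\rangle$. We assume that $\xi(X)$ is integrable with mean zero under the null.

The main example is the Stein feature $\xi(x)=s_p(x)k(\cdot,x)+\nabla_xk(\cdot,x)$ on $\mathbb R^d$. Here $k$ is a base kernel, and the score $s_p=\nabla\log p$ does not involve the normalizing constant.

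We call a measurable $M:\mathcal X\to(0,\infty)$ a *bound* if
$$h(x,y)\ge-M(x)\qquad\text{for all }x,y.$$
It is *slack* if some other bound is strictly smaller at every point. We consider alternatives such that, for $X\sim Q$,
$$\bar M:=\mathbb E[M(X)]<\infty,\qquad \mathbb E\sqrt{h(X,X)}<\infty. \tag{1}$$
Write $\mu=\mathbb E[\xi(X)]$ and $\Delta=\|\mu\|$. For the Stein feature, $\Delta$ is the kernelized Stein discrepancy between $Q$ and $P$.

### 3.2 Testing by Betting

Let $C_t=\sum_{i\le t}M(X_i)$. A *strategy* is a predictable sequence $\lambda_t\in[0,1]$. The payoff and wealth of Martinez-Taboada and Ramdas (2025) are
$$g_t(x)=\frac{\sum_{i<t}h(X_i,x)}{C_{t-1}},\qquad \mathcal K_T^\lambda=\prod_{t=1}^T\bigl(1+\lambda_tg_t(X_t)\bigr),$$
with $0/0=0$. Under the null, $\mathcal K^\lambda$ is a nonnegative martingale. By Ville's inequality, rejecting at $\tau_\alpha=\min\{T:\mathcal K_T^\lambda\ge1/\alpha\}$ gives a level-$\alpha$ test.

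The population payoff is $g^*(x)=\langle\mu,\xi(x)\rangle/\bar M\ge-1$, and its mean is $\Delta^2/\bar M$. Suppose that $\Delta>0$ and $\mathbb E[h(X,X)]<\infty$. Then the fractions chosen by LBOW and aGRAPA converge almost surely to
$$\frac{\mathbb E[g^*]}{\mathbb E[g^*]+\mathbb E[(g^*)^2]}\qquad\text{and}\qquad1\wedge\frac{\mathbb E[g^*]}{\mathbb E[(g^*)^2]}, \tag{2}$$
respectively (Martinez-Taboada and Ramdas, 2025, Propositions 1 and 2).

## 4 SEQUENTIAL GOODNESS-OF-FIT BY BETTING EVERYTHING

Define $W=1+g^*$ and
$$r(\lambda)=\mathbb E\log\bigl(1+\lambda g^*(X)\bigr),\qquad r=r(1).$$

**Theorem 1 (The optimal fraction is one).** *Under (1),*
$$\mathbb E\left[\frac1{W(X)}\right]\le1. \tag{3}$$
*If $\Delta>0$, then $r(\lambda)$ is strictly increasing on $[0,1]$. Moreover, $0\le r\le\log(1+\Delta^2/\bar M)$. If $g^*\le1$, then $r\ge(2\log2-1)\Delta^2/\bar M$.*

Inequality (3) is familiar for likelihood ratios, and the theorem says that every kernel payoff shares it. It cannot be improved. On a finite space with positive mass functions $p$ and $q$, take $h(x,y)=\mathbf 1\{x=y\}/p(x)-1$ and $M=1$. Then $W=q/p$ and equality holds.

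Staking everything is ruinous if some $g_t(X_t)$ equals $-1$. Adding a constant to the normalizer rules this out.

**Definition 1 (All-in strategy).** For a *cushion* $a\ge0$, let
$$\mathcal A_T^a=\prod_{t=2}^T\left(1+\frac{\sum_{i<t}h(X_i,X_t)}{a+\sum_{i<t}M(X_i)}\right).$$

This is the wealth of the strategy $\lambda_t=C_{t-1}/(a+C_{t-1})$, so the resulting test has level $\alpha$. The fractions tend to one, and they equal one from the second round on when $a=0$.

### 4.1 Simple Null Hypothesis

In this subsection, the data are i.i.d. from $Q$ and (1) holds.

**Theorem 2 (Exact e-power).** *The following hold almost surely.*

1. *For each $a>0$, $T^{-1}\log\mathcal A_T^a\to r$.*
2. *For each strategy, $\limsup_TT^{-1}\log\mathcal K_T^\lambda\le r$.*
3. *If $\lambda_t$ converges to a constant $\lambda_\infty$, then $\limsup_TT^{-1}\log\mathcal K_T^\lambda\le r(\lambda_\infty)$.*

Whenever (2) applies, LBOW is therefore strictly suboptimal. So is aGRAPA if $\mathbb E[(g^*)^2]>\mathbb E[g^*]$. By Jensen's inequality, both have rate at most
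$$\log\left(1+\frac{\mathbb E[g^*]^2}{\mathbb E[(g^*)^2]}\right)\le\log2. \tag{4}$$
In contrast, $r$ can be arbitrarily large (Section 5.2).

**Corollary 1 (Stopping time).** *Let $\Delta>0$ and $a>0$. As $\alpha\to0$, the all-in test satisfies $\tau_\alpha/\log(1/\alpha)\to1/r$ almost surely. The expectations also converge if $\inf M>0$ and $\mathbb E[M(X)^2+h(X,X)^2]<\infty$. For every strategy, the lower limit is at least $1/r$, both almost surely and in expectation.*

With a slack bound, no cushion is needed and we can compare strategies beyond first order. Any bound becomes slack after adding a positive constant.

**Theorem 3 (The cost of holding back).** *Let $M$ be slack and $\Delta>0$. Then $\beta:=1-\mathbb E[1/W(X)]$ is positive, $\mathcal A_T^0$ never vanishes, and $T^{-1}\log\mathcal A_T^0\to r$ almost surely. For each strategy and each $\beta'<\beta$,*
$$\sup_T\ \frac{\mathcal K_T^\lambda}{\mathcal A_T^0}\exp\left(\beta'\sum_{t\le T}(1-\lambda_t)\right)<\infty\quad\text{almost surely}.$$
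*The universal portfolio $\mathcal K^{\mathrm{UP}}$, which mixes the constant strategies with the $\mathrm{Beta}(1/2,1/2)$ law, satisfies*
$$\sqrt T\,\frac{\mathcal K_T^{\mathrm{UP}}}{\mathcal A_T^0}\to\frac1{\sqrt{\pi\beta}}\quad\text{almost surely}.$$

Thus no strategy gets ahead by more than a finite random factor. Every strategy with $\sum_t(1-\lambda_t)=\infty$ falls behind by an unbounded one.

### 4.2 Arbitrary Data Sequences

The next result has no probabilistic assumptions. Given $X_1,\ldots,X_T$, let $H=(h(X_i,X_j))_{i,j\le T}$, and let $\Lambda\le\operatorname{tr}H$ be its largest eigenvalue. Put
$$R^2=\sum_{i,j\le T}H_{ij},\qquad c=a+C_T,\qquad\underline m=\min_{t\le T}\frac{C_t}t.$$
Note that $R/T$ is the empirical discrepancy. Let $n$ be the smallest positive integer such that at most $n$ diagonal entries of $H$ exceed $n\underline m$. By this definition and Markov's inequality,
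$$n\le1+\min\left\{\frac{\max_tH_{tt}}{\underline m},\ \left(\frac{\operatorname{tr}H}{\underline m}\right)^{1/2},\ \frac{\bigl(\sum_t\sqrt{H_{tt}}\bigr)^{2/3}}{\underline m^{1/3}}\right\}. \tag{5}$$

**Theorem 4 (Wealth on every sequence).** *For every $a>0$ and all $X_1,\ldots,X_T\in\mathcal X$,*
$$\log\mathcal A_T^a\ge\frac{R^2}{3c+\Lambda}-2n\log\frac{c+\Lambda\sqrt T}a.$$

Under a fixed alternative with finite second moments and $\Delta>0$, the first term grows linearly in $T$. The second is $O(\log T)$ for bounded kernels, and $O(\log^2T)$ when $h(X,X)$ has an exponential tail.

If $h(x,x)\le B$, rescaling and applying Orabona and Pál (2016) gives a leading term of order $R^2/(BT)$. Theorem 4 replaces $B$ by $(3c+\Lambda)/T$. This quantity involves only the average bound and the top empirical eigenvalue, and it can stay bounded when no finite $B$ exists.

Our proof of Theorem 2(1) rests on the same deterministic estimates. It requires only that $T^{-1}\sum_{t\le T}f(X_t)\to\int f\,dQ$ almost surely for each $Q$-integrable $f$. The growth rate is therefore still $r$ for stationary ergodic data with marginal $Q$, and for positive Harris recurrent chains with invariant law $Q$. This is a statement about power. We do not claim type I error control for dependent data.

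### 4.3 Composite Null Hypothesis

For a family $\{P_\theta:\theta\in\Theta\}$, Martinez-Taboada and Ramdas proved that the smallest of the individual wealths gives a valid test, but gave no power guarantee. Let $\xi_\theta$, $M_\theta$, $\Delta_\theta$, $r_\theta$ and $\mathcal A_T^{a,\theta}$ denote the objects associated with $P_\theta$.

**Theorem 5 (Exact e-power for a composite null).** *Let $\Theta$ be a compact metric space, and let $\xi_\theta(x)$ and $M_\theta(x)$ be continuous in $\theta$. Suppose that the data are i.i.d. from $Q$, with $\mathbb E\sup_\theta\{\|\xi_\theta(X)\|+M_\theta(X)\}<\infty$. For each $a>0$, almost surely,*
$$\frac1T\log\min_{\theta\in\Theta}\mathcal A_T^{a,\theta}\to\min_{\theta\in\Theta}r_\theta.$$
*The limit is positive if every $\Delta_\theta$ is positive. No choice of strategies for the individual wealths gives a larger rate.*

## 5 DERIVATION OF TIGHTER BOUNDS

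### 5.1 A General Bound

Multiplying $\bar M$ by a factor larger than one has the same effect on $r(\lambda)$ as dividing $\lambda$ by that factor. By Theorem 1, when $\Delta>0$ the optimal rate strictly decreases as $\bar M$ increases. This is consistent with the simulations on loose bounds of Martinez-Taboada and Ramdas, and it motivates the following result.

**Proposition 1.** *Let $h$ be the Stein kernel built from $k(x,y)=(1+\|x-y\|^2)^{-1/2}$. If $\|s_p(x)-s_p(y)\|\le L\sqrt{1+\|x-y\|^2}$ for all $x,y$, then*
$$M(x)=L\|s_p(x)\|+\frac L2+\frac14$$
*is a slack bound.*

*Proof.* Writing $k=k(x,y)\in(0,1]$, differentiation gives
$$h(x,y)=k\langle s_p(x),s_p(y)\rangle+k^3\langle s_p(x)-s_p(y),x-y\rangle+(d-3)k^3+3k^5.$$
Since $\|s_p(x)-s_p(y)\|\le L/k$, the first term is at least $k\|s_p(x)\|^2-L\|s_p(x)\|\ge-L\|s_p(x)\|$. The second is at least $-Lk^2\|x-y\|\ge-L/2$. The remainder is at least $3k^5-2k^3\ge-\frac45(\frac25)^{3/2}>-\frac14$. ∎

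All three models of Martinez-Taboada and Ramdas, including the restricted Boltzmann machine, satisfy $\|s_p(x)-s_p(y)\|\le b+\|x-y\|$ for an explicit $b$. Proposition 1 then applies with $L=\sqrt{1+b^2}$. Their bounds are at least $\|s_p(x)\|^2+(1+b)(\|s_p(x)\|+1)$, so they are strictly larger, and in particular slack.

### 5.2 Specific Examples

**Gaussian distribution.** Let $P=\mathcal N(0,I_d)$. Proposition 1 gives $M(x)=\|x\|+3/4$. Every bound is at least $\|x\|$, because $h(x,-ux)\to-\|x\|$ as $u\to\infty$ for $x\ne0$.

Take $Q=\mathcal N(\theta,I_d)$ and let $\kappa(x)=\mathbb E[k(x,X)]$. Since $s_p-s_q=-\theta$, Stein's identity for $Q$ gives $\mu=-\theta\kappa$. Hence, with $X'$ an independent copy of $X$,
$$\bar Mg^*(x)=\kappa(x)\langle\theta,x\rangle-\langle\theta,\nabla\kappa(x)\rangle,\qquad\Delta^2=\|\theta\|^2\,\mathbb E[k(X,X')].$$

*Large shifts.* Fix $d$ and let $\|\theta\|\to\infty$. Write $X=\theta+Z$, so that $\kappa(X)>0$ and $\nabla\kappa(X)$ depend only on $Z$. With the new bound, $\bar M\sim\|\theta\|$, so $W(X)/\|\theta\|$ has a positive limit almost surely. Theorem 1 gives
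$$\mathbb E\log\frac{1+W(X)}2\le r\le\log(1+\|\theta\|),$$
and Fatou's lemma yields $r\sim\log\|\theta\|$.

By (4), LBOW and aGRAPA have rate at most $\log2$. With the quadratic bound, $\bar M\ge\|\theta\|^2\ge\Delta^2$, so every strategy has rate at most $\log2$. The unbounded gain requires changing both the stake and the bound.

*High dimension.* Fix $\|\theta\|>0$ and let $d\to\infty$. Jensen's inequality places $\mathbb E[k(X,X')]$ between $(1+2d)^{-1/2}$ and $(2d-4)^{-1/2}$. Also
$$\|\nabla\kappa(x)\|\le\kappa(x)\le\bigl(\mathbb E\|x-X\|^{-2}\bigr)^{1/2}\le(d-2)^{-1/2}.$$
Thus $\mathbb E[(g^*)^2]/\mathbb E[g^*]\to0$ for either bound. For fixed $\lambda<1$, Theorem 1 and Taylor's theorem give
$$\mathbb E[g^*]\ge r\ge r(\lambda)\ge\lambda\mathbb E[g^*]-\frac{\mathbb E[(g^*)^2]}{2(1-\lambda)^2}.$$
It follows that $r\sim\Delta^2/\bar M$. The new bound gives $r\sim\|\theta\|^2/(\sqrt2\,d)$, while the quadratic bound $\|x\|^2+\|x\|+1$ gives $r\sim\|\theta\|^2/(\sqrt2\,d^{3/2})$.

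**Two samples and an unbounded kernel.** Martinez-Taboada and Ramdas suggested applying their construction to two-sample testing. Suppose that we observe i.i.d. pairs $(X,Y)$ with independent components in $\mathbb R^d$, finite first moments, and $X\ne Y$ almost surely.

There is a continuous Hilbert space embedding $\varphi$ with $\|\varphi(x)-\varphi(y)\|^2=2\|x-y\|$ (Schoenberg, 1938). The feature $\xi(x,y)=\varphi(x)-\varphi(y)$ has mean zero when the two laws agree, and
$$h\bigl((x,y),(x',y')\bigr)=\|x-y'\|+\|y-x'\|-\|x-x'\|-\|y-y'\|.$$
The triangle inequality gives $|h|\le2\|x-y\|=:M(x,y)$, so $g^*\le1$. Here $\Delta^2$ is the energy distance $\mathcal E$ (Székely and Rizzo, 2013). The all-in test needs no bandwidth, and its growth rate satisfies
$$(2\log2-1)\frac{\mathcal E}{2\mathbb E\|X-Y\|}\le r\le\frac{\mathcal E}{2\mathbb E\|X-Y\|}.$$

## 6 CONCLUSION

The normalization of Martinez-Taboada and Ramdas was introduced to keep the wealth nonnegative. We have shown that it also settles the choice of betting strategy: the full stake is optimal against every alternative satisfying (1), and a cushion makes it safe on individual sequences. Our comparisons are analytic and mostly asymptotic, and we report no simulations.

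For slack bounds, $r(\lambda)$ still has positive slope at one. A larger rate is thus available from any tractable lower bound on $\sum_ih(X_i,\cdot)$ that improves on $-\sum_iM(X_i)$ by a constant factor. Finding such bounds is a natural next step.

## A PROOFS

### A.1 Notation

Write $m_i=M(X_i)$ and $\xi_i=\xi(X_i)$. By symmetry of $h$,
$$H_{ij}\ge-\min(m_i,m_j)=-\int_0^\infty\mathbf 1\{i,j\in I_u\}\,du,\qquad I_u=\{i\le T:m_i>u\}. \tag{6}$$
For a cushion $a$, let
$$c_t=a+C_{t-1},\qquad z_t=c_t+\sum_{i<t}H_{it}\ge a,\qquad W_t(x)=1+\frac{\sum_{i<t}h(X_i,x)}{c_t}.$$
Then $\mathcal A_T^a=\prod_{t\le T}W_t(X_t)$. For $a>0$ we have $W_t(X_t)=z_t/c_t$, and for $a=0$ we have $W_t=1+g_t$.

Set $\epsilon_t=\|c_t^{-1}\sum_{i<t}\xi_i-\mu/\bar M\|$. The scalar law of large numbers extends to $\xi$ by approximating it in $L^1(Q)$ with simple functions. Under (1) we therefore have, almost surely,
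$$|W_t(x)-W(x)|\le\epsilon_t\|\xi(x)\|,\qquad\epsilon_t\to0,\qquad\frac1T\sum_{t\le T}\epsilon_t\|\xi_t\|\to0. \tag{7}$$

### A.2 Preliminary Results

We use two standard facts about i.i.d. averages. Averages of integrable variables in a separable Banach space converge almost surely in norm (Bosq, 2000, Theorem 2.4). For real variables with finite variance, the last time at which the average differs from its mean by more than a given $\epsilon>0$ has finite expectation (Baum and Katz, 1965).

We also use the Tomić–Weyl inequality (see Marshall et al., 2011), whose short proof we recall.

**Lemma 1.** *Let $z,w\in(0,\infty)^T$ satisfy $\sum_{t\in S}z_t\ge\sum_{t\le|S|}w_t$ for every $S\subset\{1,\ldots,T\}$. Then $\sum_t\psi(z_t)\ge\sum_t\psi(w_t)$ for every concave nondecreasing $\psi$ on $(0,\infty)$.*

*Proof.* Sort $z$ increasingly. Concavity gives $\psi(w_t)-\psi(z_t)\le\psi'_+(z_t)(w_t-z_t)$. The weights $\psi'_+(z_t)$ are nonnegative and nonincreasing, and the partial sums of $w_t-z_t$ are nonpositive. Summation by parts finishes the proof. ∎

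### A.3 Auxiliary Results

The three lemmas below hold for arbitrary points $X_1,\ldots,X_T$.

**Lemma 2.** *Let $D_j=C_T+\sum_{i\le T}H_{ij}$. Then $D_j>0$ and $\sum_{j\le T}C_T/D_j\le T$.*

*Proof.* We have $D_j=\sum_i(m_i+H_{ij})\ge m_j>0$. Let $\phi\in\mathbb R^T$ have average $\bar\phi$. For every index set $I$,
$$\sum_{\substack{i<j\\i,j\in I}}(\phi_i-\phi_j)^2=|I|\min_{v\in\mathbb R}\sum_{i\in I}(\phi_i-v)^2\le|I|\sum_{i\le T}(\phi_i-\bar\phi)^2.$$
Combining this with (6) and $\int_0^\infty|I_u|\,du=C_T$ gives
$$\sum_j\phi_j^2\sum_iH_{ij}-\phi^\top H\phi=\sum_{i<j}H_{ij}(\phi_i-\phi_j)^2\ge-C_T\sum_i(\phi_i-\bar\phi)^2.$$
Since $H$ is positive semidefinite, rearranging yields
$$\sum_jD_j\phi_j^2\ge\phi^\top H\phi+\frac{C_T}T\Bigl(\sum_j\phi_j\Bigr)^2\ge\frac{C_T}T\Bigl(\sum_j\phi_j\Bigr)^2.$$
Take $\phi_j=1/D_j$ and divide by $\sum_j1/D_j$. ∎

**Lemma 3.** *For every $S\subset\{1,\ldots,T\}$ of size $\ell$,*
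$$\sum_{t\in S}z_t\ge\sum_{t\le\ell}c_t+\frac12\Bigl\|\sum_{t\in S}\xi_t\Bigr\|^2-\frac12\sum_{t\in S}H_{tt}.$$

*Proof.* The last two terms together equal the sum of $H_{it}$ over pairs $i<t$ in $S$. We bound the other kernel terms on the left using (6). It then suffices to prove
$$\sum_{t\in S}\Bigl(\sum_{i<t}m_i-\sum_{i<t,\ i\notin S}\min(m_i,m_t)\Bigr)\ge\sum_{t\le\ell}\sum_{i<t}m_i.$$
Both sides are integrals over the level sets $I_u$. We may therefore assume that $m_i=\mathbf 1\{i\in I\}$ for some set $I$.

Let $\nu(t)=|\{i\in I:i<t\}|$ and $j=|S\cap I|$. The left side equals
$$\sum_{t\in S\setminus I}\nu(t)+\frac{j(j-1)}2.$$
The second term is the sum of $\nu$ over the $j$ smallest elements of $I$. Hence the whole expression is a sum of $\nu$ over $\ell$ distinct indices. Since $\nu$ is nondecreasing, it is at least $\sum_{t\le\ell}\nu(t)$, which is the right side. ∎

The next lemma shows that the diagonal term in Lemma 3 costs no more than a delay of $2n$ rounds.

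**Lemma 4.** *Let $b_t=c_{\max(t-2n,1)}$ and $G(y)=\frac12(R-\sqrt{\Lambda y})_+^2$. For every $S$ of size $\ell$,*
$$\sum_{t\in S}z_t\ge\sum_{t\le\ell}b_t+\mathbf 1\{\ell>2n\}\,G(T-\ell+n).$$

*Proof.* If $\ell\le2n$, the claim follows from $z_t\ge a$. Otherwise, remove exactly $n$ elements of $S$, including all those with $H_{tt}>n\underline m$. The remaining set $S'$ has size $j=\ell-n\ge n+1$. By Lemma 3,
$$\sum_{t\in S}z_t\ge na+\sum_{t\le j}c_t+\frac12\Bigl\|\sum_{t\in S'}\xi_t\Bigr\|^2-\frac{jn\underline m}2.$$
Since $\sum_{t\le\ell}b_t=2na+\sum_{t\le j-n}c_t$, we have
$$na+\sum_{t\le j}c_t-\sum_{t\le\ell}b_t=\sum_{t=j-n+1}^jC_{t-1}\ge n\underline m\Bigl(j-\frac{n+1}2\Bigr)\ge\frac{jn\underline m}2.$$
Finally, $\|\sum_{t\notin S'}\xi_t\|^2\le\Lambda(T-j)$. The triangle inequality gives $\frac12\|\sum_{t\in S'}\xi_t\|^2\ge G(T-j)$. ∎

### A.4 Proofs of Main Theorems

**Proof of Theorem 1.** Apply Lemma 2 to an i.i.d. sample from $Q$. Exchangeability gives $\mathbb E[C_T/D_1]\le1$. By the law of large numbers, $D_1/C_T\to W(X_1)$ almost surely, and Fatou's lemma proves (3).

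Each $r(\lambda)$ is finite, because $|\log(1-\lambda+\lambda W)|\le|\log W|\le W+1/W$. By Jensen's inequality and (3),
$$r(\lambda)-r(1)=\mathbb E\log\Bigl(\lambda+\frac{1-\lambda}W\Bigr)\le0.$$
In particular, $r\ge r(0)=0$. If $\Delta>0$, then $g^*$ is not almost surely zero, so $r(\cdot)$ is strictly concave. As it is maximal at one, it is strictly increasing. Jensen's inequality also gives $r\le\log\mathbb E[W]=\log(1+\Delta^2/\bar M)$.

For the last claim, put $\gamma=2\log2-1$ and
$$f(w)=\log w-\gamma(w-1)-(1-\gamma)(1-1/w).$$
Then $f(1)=f(2)=0$ and $f'(w)=(w-1)(1-\gamma-\gamma w)/w^2$. So $f$ decreases on $(0,1]$, and first increases and then decreases on $[1,2]$. Hence $f\ge0$ on $(0,2]$. Take expectations at $w=W(X)$ and use (3). ∎

**Proof of Theorem 2.** *Part 1.* Fix $\eta\in(0,1)$. We first control the rounds in which the wealth drops sharply. We have $W_t(X_t)\ge z_t/c$. Also $b_t=a$ for $t\le2n+1$, and $b_{2n+1+j}\ge j\underline m$. Apply Lemmas 1 and 4 with $\psi(z)=-\log^+(\eta c/z)$ to obtain
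$$\sum_{t\le T}\log^+\frac\eta{W_t(X_t)}\le\sum_{t\le T}\log^+\frac{\eta c}{b_t}\le(2n+1)\log\frac ca+\frac{\eta c}{\underline m}.$$
The last step uses $\sum_{j\ge1}\log^+(y/j)\le\int_0^y\log(y/u)\,du=y$.

The function $f_\eta(w)=\log\max(w,\eta)=\log w+\log^+(\eta/w)$ is $1/\eta$-Lipschitz. By (3), $0\le\mathbb E[f_\eta(W)]-r\le\eta$. Together with the first inequality in (7), this gives
$$
\begin{aligned}
\Bigl|\frac1T\log\mathcal A_T^a-r\Bigr|\le{}&\frac1{\eta T}\sum_{t\le T}\epsilon_t\|\xi_t\|+\Bigl|\frac1T\sum_{t\le T}f_\eta(W(X_t))-\mathbb E[f_\eta(W)]\Bigr|\\
&+\frac{2n+1}T\log\frac ca+\eta\Bigl(1+\frac c{T\underline m}\Bigr).
\end{aligned} \tag{8}
$$
Almost surely, $c/T\to\bar M$ and $\underline m\ge\inf_{t\ge1}C_t/t>0$. By (5), $n=O(T^{2/3})$. The first three terms of (8) therefore vanish in the limit. The last is at most $\eta$ times a finite random constant that does not depend on $\eta$. Let $\eta\to0$ along a sequence.

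*Part 2.* Use (7) with $a=0$. For $\eta>0$,
$$\log\bigl(1+\lambda_tg_t(X_t)\bigr)\le\log\bigl(\eta+1-\lambda_t+\lambda_tW(X_t)\bigr)+\frac{\epsilon_t\|\xi_t\|}\eta. \tag{9}$$
By (3) and independence, the process
$$\prod_{t\le T}\frac{\eta+1-\lambda_t+\lambda_tW(X_t)}{(1+\eta)W(X_t)}$$
is a nonnegative supermartingale, so it is almost surely bounded. Averaging (9) and applying the law of large numbers to $\log W$ bounds the upper limit by $r+\log(1+\eta)$. Let $\eta\to0$.

*Part 3.* Replacing $\lambda_t$ by $\lambda_\infty$ on the right of (9) costs at most $|\lambda_t-\lambda_\infty|\,|g^*(X_t)|/\eta$. The average of these costs tends to zero. The upper limit is thus at most $\mathbb E\log(\eta+1+\lambda_\infty g^*)$, which decreases to $r(\lambda_\infty)$ as $\eta\to0$. ∎

**Proof of Theorem 3.** Take $a=0$. Let $M_0<M$ be a bound, with mean $\bar M_0$, and put $\delta=1-\bar M_0/\bar M\in(0,1)$. For $t\ge2$ and all $x$,
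$$W_t(x)\ge1-\frac{\sum_{i<t}M_0(X_i)}{C_{t-1}}>0.$$
The middle expression converges to $\delta$. So, almost surely, all $W_t$ and $W$ share a positive lower bound. The functions $\log w$ and $1/w$ are Lipschitz above that bound. With $Y_t=1-1/W_t(X_t)$, (7) gives
$$\frac1T\log\mathcal A_T^0\to r,\qquad\frac1T\sum_{t\le T}Y_t\to\beta,\qquad\sup_t|Y_t|<\infty.$$

Next, $W=\delta+(1-\delta)\widetilde W$, where $\widetilde W=1+\langle\mu,\xi\rangle/\bar M_0$. Convexity gives $1/W\le\delta+(1-\delta)/\widetilde W$, strictly wherever $\widetilde W\ne1$. That event has positive probability because $\Delta>0$. Theorem 1 applied to $M_0$ now shows that $\beta>0$.

For any strategy,
$$\frac{\mathcal K_T^\lambda}{\mathcal A_T^0}=\prod_{t\le T}\bigl(1-(1-\lambda_t)Y_t\bigr).$$
The conditional mean of $Y_t$ given the past is $\beta_t=1-\int W_t^{-1}dQ<1$, and $\beta_t\to\beta$ by bounded convergence. Dividing the display by $\prod_t(1-(1-\lambda_t)\beta_t)$ produces a nonnegative martingale, which is almost surely bounded. The claimed supremum is finite because $1-u\le e^{-u}$ and eventually $\beta_t\ge\beta'$.

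For the universal portfolio, substitute $1-\lambda=u/T$:
$$\sqrt T\,\frac{\mathcal K_T^{\mathrm{UP}}}{\mathcal A_T^0}=\int_0^T\prod_{t\le T}\Bigl(1-\frac{uY_t}T\Bigr)\frac{du}{\pi\sqrt{u(1-u/T)}}.$$
The product tends to $e^{-\beta u}$ for each $u$, and it is at most $e^{-\beta u/2}$ for all large $T$. The range $u>T/2$ contributes at most $\sqrt Te^{-\beta T/4}$. On the remaining range, dominated convergence gives the limit
$$\int_0^\infty\frac{e^{-\beta u}}{\pi\sqrt u}\,du=\frac1{\sqrt{\pi\beta}}.\qquad∎$$

**Proof of Theorem 4.** Let $e_t=0$ for $t\le2n$, and let $e_t=G(T-t+n)-G(T-t+n+1)\ge0$ otherwise. By telescoping and Lemma 4, Lemma 1 applies with $w_t=b_t+e_t$ and $\psi=\log$. Since $b_t\le c$ and $\prod_{t\le T}b_t/c_t\ge(a/c)^{2n}$,
$$\log\mathcal A_T^a\ge-2n\log\frac ca+\sum_{t\le T}\log\Bigl(1+\frac{e_t}c\Bigr). \tag{10}$$
This proves the theorem if $R=0$. Otherwise, let $J=R^2/\Lambda\le T$ and $\omega=\Lambda/(2c)$, and define
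$$F(y)=\log\Bigl(1-\frac{G'(y)}c\Bigr)=\log\Bigl(1+\omega\bigl(\sqrt{J/y}-1\bigr)_+\Bigr).$$
This function is nonincreasing and vanishes for $y\ge J$. If $T>2n$, Jensen's inequality on each unit interval gives
$$\sum_{t\le T}\log\Bigl(1+\frac{e_t}c\Bigr)\ge\int_n^{T-n}F\ge\int_{2n}^\infty F. \tag{11}$$
If $T\le2n$, the two outer expressions are both zero.

Jensen's inequality, together with $G(0)-G(2n)\le R\sqrt{2n\Lambda}$ and $R\le\sqrt{\Lambda T}$, also gives
$$\int_0^{2n}F\le2n\log\Bigl(1+\frac{G(0)-G(2n)}{2nc}\Bigr)\le2n\log\Bigl(1+\frac{\Lambda\sqrt T}c\Bigr). \tag{12}$$
Finally, substitute $y=Jv^2$, integrate by parts, and apply the Cauchy–Schwarz inequality:
$$\int_0^\infty F=\frac{R^2}{2c}\int_0^1\frac{v\,dv}{v+\omega(1-v)}\ge\frac{R^2}{2c}\cdot\frac{(1/2)^2}{1/3+\omega/6}=\frac{3R^2}{8c+2\Lambda}\ge\frac{R^2}{3c+\Lambda}.$$
Combining this with (10), (11) and (12) completes the proof. ∎

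**Proof of Corollary 1.** Fix $\epsilon\in(0,r)$. By Theorem 2, for each strategy there is a finite random $B$ such that, for all $T$,
$$\log\mathcal K_T^\lambda\le(r+\epsilon)T+B,\qquad\log\mathcal A_T^a\ge(r-\epsilon)T-B.$$
These inequalities give the almost sure statements. Fatou's lemma gives the lower bound in expectation.

Under the additional assumptions, let $N$ be the last $T$ at which one of the inequalities
$$C_T\le2T\bar M,\qquad\operatorname{tr}H\le2T\,\mathbb E[h(X,X)],\qquad\sum_{t\le T}\langle\mu,\xi_t\rangle\ge\frac{T\Delta^2}2$$
fails, with $N=0$ if none does. The summands have finite variance, so $\mathbb E[N]<\infty$.

For $T>N$ we have $R\ge T\Delta/2$, and (5) gives $n=O(\sqrt T)$ with a deterministic constant. Theorem 4 then yields $\log\mathcal A_T^a\ge\gamma_1T-\gamma_2$ for deterministic $\gamma_1,\gamma_2>0$. Hence
$$\tau_\alpha\le N+1+\frac{\log(1/\alpha)+\gamma_2}{\gamma_1},$$
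and dominated convergence applies. ∎

**Proof of Theorem 5.** We show that (8) is controlled uniformly in $\theta$. The Banach space law of large numbers, applied to continuous functions on $\Theta$, gives uniform convergence of the averages of $\xi_\theta(X_t)$ and $M_\theta(X_t)$. Their means are continuous in $\theta$, and $\min_\theta\bar M_\theta>0$. Hence $\sup_\theta\epsilon_t^\theta\to0$, and the first term of (8) vanishes uniformly.

The function $f_\eta(W_\theta(x))$ is continuous in $\theta$ and has an integrable envelope. The same law of large numbers therefore handles the second term.

By compactness, $\min_\theta M_\theta(x)>0$ for each $x$. Thus, almost surely, $\underline m$ is bounded away from zero uniformly in $\theta$ and $T$. The integrable envelopes and (5) give $c=O(T)$ and $n=O(T^{2/3})$ uniformly in $\theta$. Letting $T\to\infty$ and then $\eta\to0$ yields
$$\sup_{\theta\in\Theta}\Bigl|\frac1T\log\mathcal A_T^{a,\theta}-r_\theta\Bigr|\to0.$$
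This proves the stated limit. It also shows that $r_\theta$ is continuous, as a uniform limit of continuous functions. Its minimum is therefore attained, and by Theorem 1 it is positive when every $\Delta_\theta>0$. For any other strategies, apply Theorem 2(2) at a minimizer. ∎
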